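\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Pc}{\mathcal G}
\newcommand{\Sp}{\mathbb S}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\Hs}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}

\title{On approximate controllability and exact controllability in projections
for linear quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

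\begin{document}
\maketitle

\begin{abstract}
We study the Schr\"odinger equation $\partial_t\psi=-iH(u)\psi$ with piecewise
constant controls. We assume that one of the Hamiltonians $H(u)$ has a simple
eigenvalue, or that the domain of a non-scalar one contains a dense subspace
invariant under the dynamics. We prove that approximate controllability is then
equivalent to exact controllability in every finite-dimensional projection,
both in large and in small time. The spectrum may be continuous and the control
terms unbounded. For the simultaneous control of arbitrary finite families of
states, the equivalence holds for every family of self-adjoint operators. We
deduce that the theorem of Boussa\"id, Caponigro, and Chambrion on two-valued
controls holds for all states and all finite-rank projections, and that its
boundedness assumption can be replaced by the requirement that the eigenbasis
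of $H(0)$ lie in the domain of $H(1)$.
\end{abstract}

\section{Introduction}

\subsection{Control of linear quantum systems}

Let $\Hc$ be a separable infinite-dimensional complex Hilbert space, whose
product $\langle\cdot,\cdot\rangle$ is linear in the second argument. A closed
quantum system driven by a control $u$ evolves according to
\begin{equation}\label{LS}\tag{LS}
\partial_t\psi=-iH(u)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
where $(H(u))_{u\in U}$ is a family of self-adjoint operators indexed by a set
$U$ of control values.

In finite dimension, an approximately controllable quantum system is exactly
controllable \cite{BGRS}, and the same is true of bilinear systems \cite{CaS}.
In infinite dimension this fails. Exact controllability is obstructed
\cite{BMS}, while approximate controllability is known in many situations:
under non-resonance or Lie--Galerkin conditions \cite{BCCS,BCS}, for singular
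form perturbations \cite{BLP}, for rank-one controls \cite{Lon}, and, in
arbitrarily small time, for some equations with continuous spectrum \cite{BP}.

Exact controllability in projections lies between the two notions: finitely
many coordinates of the final state are prescribed exactly. It originates in
fluid mechanics \cite{AS}. For the bilinear Schr\"odinger equation with
discrete spectrum it was proved by Caponigro and Sigalotti \cite{CS} under the
Lie--Galerkin condition. Duca \cite{Duca} obtained simultaneous results on an
interval with $L^2$ controls. The starting point of this paper is the theorem
of Boussa\"id, Caponigro, and Chambrion \cite[Theorem~1]{BCC}. They take
$U=\{0,1\}$ and assume that $H(0)$ has an orthonormal eigenbasis $\Phi$, that
$H(1)-H(0)$ is bounded, and that the Lie--Galerkin condition holds. They obtain
exact controllability of the first $N$ coordinates in the basis $\Phi$, for
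initial and target states in $\operatorname{span}\Phi$. Unbounded
perturbations, several controls, and continuous spectrum are discussed in
\cite{BCC} as further directions.

The proofs in \cite{CS,BCC} apply degree theory to a continuous family of
controls built from Galerkin approximations. Approximate controllability
provides controls only one at a time, with no continuity with respect to the
target. We show that it is nevertheless sufficient, as soon as one Hamiltonian
has a simple eigenvalue or there is an invariant domain
(Theorem~\ref{thm:main}). This class of systems includes those of \cite{BCC},
and allows unbounded perturbations, several controls, and continuous spectrum.
In this class the Lie--Galerkin condition is thus replaced by a necessary and
sufficient one. Theorem~\ref{thm:sim} is the analogous statement for
simultaneous control, and needs no assumption. Theorem~\ref{thm:LG} removes the
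boundedness assumption from the result of \cite{BCC}.

Section~\ref{sec:domain} treats systems with an invariant domain by a rank
argument. Section~\ref{sec:simple} treats systems with a simple eigenvalue.
There the domains of the Hamiltonians may be unrelated and the endpoint maps
need not be differentiable, so we use homology in place of ranks. The theorems
are proved in Section~\ref{sec:proofs} and applied in
Section~\ref{sec:examples}.

\subsection{Framework and propagators}

A piecewise constant control is described by a \emph{word}
$w=((u_1,t_1),\dots,(u_n,t_n))$, with $n\ge0$, $u_j\in U$ and $t_j>0$. The
value $u_n$ is applied first. The duration of $w$ is $|w|=t_1+\dots+t_n$ and
its propagator is
\[
g_w=e^{-it_1H(u_1)}\cdots e^{-it_nH(u_n)}.
\]
This definition requires no relation between the domains of the $H(u)$. For
$\tau\in(0,\infty]$ we set $\Pc_\tau=\{g_w: |w|<\tau\}$, so that
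$\Pc_\tau\Pc_{\tau'}\subset\Pc_{\tau+\tau'}$.

\begin{assumption}\label{ass}
There is $u_0\in U$ such that $H_0:=H(u_0)$ is not a multiple of the identity
and at least one of the following holds.
\begin{itemize}
\item[(a)] $D(H_0)$ contains a dense subspace $\Dc$ of $\Hc$ such that
$e^{-itH(u)}\Dc=\Dc$ for all $t\in\R$ and $u\in U$.
\item[(b)] $H_0$ has an eigenvalue of multiplicity one, not necessarily
isolated.
\end{itemize}
\end{assumption}

If the $H(u)$ have the same domain and are not all scalar, then (a) holds. This
is the case in \cite{BCC}. Condition (b) puts no restriction on the other
Hamiltonians.

\subsection{Notation}

The unit sphere of $\Hc$ is $\Sp$, and $B(\psi,r)$ is the open ball in $\Sp$ of
center $\psi$ and radius $r$ for the norm distance. The letter $P$ denotes an
orthogonal projection of finite rank. Its range $\Ran P$ is regarded as a real
Euclidean space with product $\operatorname{Re}\langle\cdot,\cdot\rangle$. A
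\emph{$p$-frame} is an orthonormal family of $p$ vectors of $\Hc$.

\subsection{Main results}

\begin{definition}\label{def:contr}
System \eqref{LS} is
\begin{itemize}
\item \emph{approximately controllable} if $\Pc_\infty\psi_0$ is dense in $\Sp$
for every $\psi_0\in\Sp$;
\item \emph{exactly controllable in projections} if, for every $P$ and all
$\psi_0,\psi_1\in\Sp$ with $\|P\psi_1\|<1$, there is $g\in\Pc_\infty$ such that
$Pg\psi_0=P\psi_1$;
\item \emph{simultaneously approximately controllable} if $\Pc_\infty$ is
strongly dense in the unitary group, that is, if for every $p$ each $p$-frame
can be steered arbitrarily close to any other;
\item \emph{simultaneously exactly controllable in projections} if, for all $p$
and $P$ and all $p$-frames $(\psi_0^l)$, $(\psi_1^l)$ such that the vectors
$(I-P)\psi_1^l$ are linearly independent, there is $g\in\Pc_\infty$ such that
$Pg\psi_0^l=P\psi_1^l$ for $l=1,\dots,p$.
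\end{itemize}
Each property holds \emph{in small time} if it holds with $\Pc_\tau$ in place
of $\Pc_\infty$ for every $\tau>0$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, system \eqref{LS} is exactly controllable in
projections if and only if it is approximately controllable. The same
equivalence holds in small time.
\end{theorem}

\begin{theorem}\label{thm:sim}
For every family of self-adjoint operators $(H(u))_{u\in U}$, system \eqref{LS}
is simultaneously exactly controllable in projections if and only if it is
simultaneously approximately controllable. The same equivalence holds in small
time.
\end{theorem}

For the third result let $U=\{0,1\}$, and suppose that $\Hc$ has an orthonormal
basis $\Phi=(\phi_k)_{k\ge1}$ with $H(0)\phi_k=\lambda_k\phi_k$ and
$\phi_k\in D(H(1))$. Set $b_{lk}=\langle\phi_l,H(1)\phi_k\rangle$. Let
$\mathcal E^{(n)}_\sigma$ be the $n\times n$ matrix whose $(l,k)$ entry is
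$b_{lk}$ if $|\lambda_l-\lambda_k|=\sigma$, and $0$ otherwise. Let $\Xi_n$ be
the set of $\sigma\in\{|\lambda_l-\lambda_k|:l,k\le n\}$ such that $b_{lk}=0$
whenever $k\le n<l$ and $|\lambda_l-\lambda_k|=\sigma$.

\begin{definition}[\cite{BCS,BCC}]\label{def:LG}
The \emph{Lie--Galerkin condition} holds if, for infinitely many $n$, one has
$0\in\Xi_n$ and the Lie algebra generated by
$i\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and the matrices
$i\mathcal E^{(n)}_\sigma$, $\sigma\in\Xi_n$, contains $\mathfrak{su}(n)$.
\end{definition}

\begin{theorem}\label{thm:LG}
Let $H(0)$ and $H(1)$ be self-adjoint, let $H(0)$ have an orthonormal
eigenbasis $\Phi\subset D(H(1))$, and let the Lie--Galerkin condition hold.
Then \eqref{LS} is simultaneously exactly controllable in projections by
controls with values in $\{0,1\}$.
\end{theorem}

Theorem~1 of \cite{BCC} is the case where $H(1)-H(0)$ is bounded, $p=1$,
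$\psi_0,\psi_1\in\operatorname{span}\Phi$, and $P$ projects onto
$\operatorname{span}\{\phi_1,\dots,\phi_N\}$.

\begin{remark}
If \eqref{LS} is exactly controllable in projections, one can require in
addition that $g\psi_0$ be arbitrarily close to $\psi_1$. Indeed, prescribe the
projection of $g\psi_0$ onto $\Ran P+\C\psi_1$ to be
$P\psi_1+\theta(I-P)\psi_1$, with $0<\theta<1$. Then $Pg\psi_0=P\psi_1$ and
$\|g\psi_0-\psi_1\|^2\le2(1-\theta)$.
\end{remark}

\begin{remark}
The restrictions on $P$ cannot be dropped, by the Baire argument of \cite{BMS}.
If $U$ is countable, $\Pc_\infty\psi_0$ is a countable union of compact sets.
Its image under a projection of infinite rank therefore has empty interior in
the range. Moreover it omits some $\psi_1\in\Sp$, and then $Pg\psi_0=P\psi_1$
has no solution if $P$ projects onto $\C\psi_1$.
\end{remark}

To treat large and small time together, we let $\Tc$ be either $\{\infty\}$ or
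$(0,\infty)$. In both cases $\Tc$ is stable under multiplication by positive
numbers. Throughout Sections~\ref{sec:domain} and~\ref{sec:simple} we assume
\begin{equation}\label{AC}\tag{AC}
\Pc_\tau\psi\ \text{ is dense in }\Sp\ \text{ for all }\psi\in\Sp
\text{ and }\tau\in\Tc.
\end{equation}

\section{Systems with an invariant domain}\label{sec:domain}

In this section we find a control at which the projected endpoint map has a
surjective differential with respect to the durations.

\subsection{Three elementary lemmas}

These lemmas do not involve the control system. The first is the usual fixed
point argument for controllability in projections, see for instance
\cite{GHM}. The third is standard in the theory of locally linearly dependent
operators, see \cite{BS}.

\begin{lemma}\label{lem:brouwer}
Let $F$ be a continuous map from a neighborhood $N$ of $0\in\R^n$ to a
finite-dimensional Euclidean space $E$. Assume that $F$ is differentiable at
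$0$ with surjective differential. Then there are a compact set $K\subset N$ and
$\eta>0$ such that every continuous $G:K\to E$ with $\sup_K\|G-F\|\le\eta$
takes the value $F(0)$.
\end{lemma}

\begin{proof}
Let $L$ be a linear right inverse of $dF(0)$. For $r>0$ small, the set
$K=\{Lz:\|z\|\le r\}$ lies in $N$, and $\|F(Lz)-F(0)-z\|\le r/2$ for
$\|z\|\le r$. With $\eta=r/2$, the map $z\mapsto z+F(0)-G(Lz)$ sends the closed
ball of radius $r$ into itself. It has a fixed point by Brouwer's theorem.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $Y_1,\dots,Y_n$ be self-adjoint and $\psi\in\bigcap_jD(Y_j)$. The map
$x\mapsto e^{-ix_1Y_1}\cdots e^{-ix_nY_n}\psi$ is continuous on $\R^n$ and
differentiable at $0$, with differential $x\mapsto-i\sum_jx_jY_j\psi$.
\end{lemma}

\begin{proof}
Products of strongly continuous unitary groups are jointly strongly continuous.
The increment at $0$ is the sum over $j$ of
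$e^{-ix_1Y_1}\cdots e^{-ix_{j-1}Y_{j-1}}(e^{-ix_jY_j}-I)\psi
=-ix_jY_j\psi+o(|x|)$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $L,L'$ be linear maps between two real vector spaces. If
$\rank(L+\eps L')\le\rank L<\infty$ for all small $\eps$, then
$L'(\ker L)\subset\Ran L$.
\end{lemma}

\begin{proof}
Let $Lx_1,\dots,Lx_r$ be a basis of $\Ran L$. If $Lx=0$ and $L'x\notin\Ran L$,
then the $r+1$ vectors $(L+\eps L')x_j$ and $(L+\eps L')(x/\eps)=L'x$ are
independent for small $\eps\ne0$, a contradiction.
\end{proof}

\subsection{Rank of the conjugated Hamiltonians}

For the rest of the section, Assumption~\ref{ass}(a) holds. Let $\g_\tau$ be
the real vector space of symmetric operators $\Dc\to\Hc$ spanned by $I$ and the
operators $gH_0g^{-1}$, $g\in\Pc_\tau$. For $f\in\Hc$ and $Y:\Dc\to\Hc$, define
a real linear form on $\Dc$ by
$\ell_{f,Y}(v)=\operatorname{Im}\langle f,Yv\rangle$, and set
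\[
r_\tau(f)=\dim_\R\{\ell_{f,Y}:Y\in\g_\tau\}.
\]
If $f\in\Dc$, then $r_\tau(f)=\dim_\R\g_\tau f$ by symmetry and density. For
every propagator $g$,
\begin{equation}\label{eq:equiv}
\ell_{g^{-1}f,Y}=\ell_{f,\,gYg^{-1}}\circ g.
\end{equation}

\begin{proposition}\label{prop:rank}
For all $\tau\in\Tc$ and $f\in\Hc\setminus\{0\}$ one has $r_\tau(f)=\infty$.
\end{proposition}

\begin{proof}
Suppose that the minimum $r$ of $r_\tau(f)$ over $\tau\in\Tc$ and $f\ne0$ is
finite. Write $r=r_{2\tau}(f_0)$ with $\tau\in\Tc$ and $f_0\in\Sp$.

\emph{Step 1: $r_\tau(f)=r$ for all $f\neq0$.}
For $g\in\Pc_\tau$ we have $g\g_\tau g^{-1}\subset\g_{2\tau}$, so
$r_\tau(g^{-1}f_0)\le r$ by \eqref{eq:equiv}. The vectors $g^{-1}f_0$ are dense
in $\Sp$ by \eqref{AC}, because $\|g^{-1}f_0-f\|=\|f_0-gf\|$. The condition
$r_\tau(f)>r$ is open in $f$, since it means that some determinant
$\det(\ell_{f,Y_j}(v_k))_{0\le j,k\le r}$ is nonzero. Hence $r_\tau\le r$ on
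$\Sp$. The claim follows by homogeneity and the minimality of $r$.

\emph{Step 2: for $f\in\Dc\setminus\{0\}$, the map $Y\mapsto Yf$ is injective
on $\g_{\tau/2}$.}
By Step~1, Lemma~\ref{lem:rank} applies to the maps $Y\mapsto Yf$ and
$Y\mapsto Yv$ on $\g_\tau$, for each $v\in\Dc$. It gives
\begin{equation}\label{eq:lld}
Y\in\g_\tau,\quad f\in\Dc\setminus\{0\},\quad Yf=0
\quad\Longrightarrow\quad Y\Dc\subset\g_\tau f.
\end{equation}
Suppose that $Y\in\g_{\tau/2}$ is nonzero and $Yf=0$. Then $Y$ has finite rank.
Pick a unit vector $z\in Y\Dc$. By \eqref{AC} there are
$g_0,\dots,g_r\in\Pc_{\tau/2}$ such that the $g_jz$ are linearly independent.
The operators $g_jYg_j^{-1}\in\g_\tau$ have finite rank, so they vanish at a
common nonzero $f'\in\Dc$. By \eqref{eq:lld} the $r+1$ vectors $g_jz$ belong to
$\g_\tau f'$, which has dimension $r$. This proves the claim.

\emph{Step 3: a contradiction.}
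Fix a unit vector $f\in\Dc$. By Step~2, $\g_{\tau/2}$ is finite-dimensional and
$Y\mapsto\|Yf\|$ is a norm on it. Its unit sphere is covered by the open sets
$\{Y:|\langle v,Yf\rangle|>1/2\}$, $v\in\Dc\cap\Sp$, hence by finitely many of
them. So there is $M\ge1$ such that every $Y\in\g_{\tau/2}$ admits
$v\in\Dc\cap\Sp$ with
\begin{equation}\label{eq:M}
|\langle Yv,f\rangle|\ge\tfrac12\|Yf\|,\qquad \|Yv\|\le M\|Yf\|.
\end{equation}
We show that this forbids small, almost closed orbits through $f$, whereas
\eqref{AC} produces them.

Since $H_0$ is not scalar, its spectrum contains two points $\lambda<\mu$. Set
$T=2\pi/(\mu-\lambda)$ and $\eps=1/(12M)$. Choose unit vectors $a_n$ and $b_n$
in the spectral subspaces of $H_0$ for $[\lambda-\frac1n,\lambda+\frac1n]$ and
$[\mu-\frac1n,\mu+\frac1n]$. For large $n$ they are orthogonal, and
$\zeta_n=\sqrt{1-\eps^2}\,a_n+\eps b_n$ belongs to $\Sp$. Choose
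$g_n\in\Pc_{\tau/2}$ with $g_n\zeta_n\to f$. The self-adjoint operator
$Y_n=g_n(H_0-\lambda)g_n^{-1}$ restricts to an element of $\g_{\tau/2}$, and
\[
\delta_n(t):=\|e^{-itY_n}f-f\|\longrightarrow\eps\,|e^{-it(\mu-\lambda)}-1|
\qquad\text{uniformly on }[0,T].
\]
In particular $\delta_n\le3\eps$ on $[0,T]$ for large $n$. Let $v_n$ be given
by \eqref{eq:M} for $Y_n$. Then
\begin{align*}
\delta_n(T)&\ge|\langle v_n,e^{-iTY_n}f-f\rangle|
=\Big|\int_0^T\langle Y_nv_n,e^{-itY_n}f\rangle\,dt\Big|\\
&\ge T\big(\tfrac12-3\eps M\big)\|Y_nf\|
=\tfrac T4\|Y_nf\|\ge\tfrac12\,\delta_n(T/2).
\end{align*}
But $\delta_n(T)\to0$ and $\delta_n(T/2)\to2\eps$, a contradiction.
\end{proof}

\subsection{Normal controllability in projections}

As in Krener's accessibility theorem \cite{Kre}, we consider a control of
maximal rank. Here the maximum is also taken over the final state.

\begin{proposition}\label{prop:domain}
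Let \eqref{AC} and Assumption~\ref{ass}(a) hold. For all $\tau\in\Tc$,
$\psi_0\in\Sp$ and $y\in\Ran P$ with $\|y\|<1$, there is $g\in\Pc_{2\tau}$ such
that $Pg\psi_0=y$.
\end{proposition}

\begin{proof}
Let $E=\Ran P$ and $N=\{\psi\in\Dc:P\psi=y,\ \|\psi\|<1\}$. By density
$P\Dc=E$, so $P|_\Dc$ has a linear right inverse $R$. If $v\in\Dc$ is close
to $y$, then $v+R(y-Pv)\in N$. Hence $N$ is nonempty.

For a word $w=((u_1,t_1),\dots,(u_n,t_n))$, let $J=\{j:u_j=u_0\}$. For $j\in J$
set $Y_j=g_jH_0g_j^{-1}$, where $g_j=e^{-it_1H(u_1)}\cdots e^{-it_jH(u_j)}$.
Replacing $t_j$ by $t_j+x_j$ for $j\in J$ turns $g_w$ into
\begin{equation}\label{eq:var}
g_w(x)=\Big(\prod_{j\in J}e^{-ix_jY_j}\Big)g_w,
\end{equation}
with $j$ increasing from left to right. Let $\h_w$ be the real span of the
$Y_j|_\Dc$. For $\psi\in\Dc$ set $L_\psi(Y)=-iPY\psi$. Choose $w$ with
$|w|<\tau$ and $\psi\in N$ so that $\rho=\dim L_\psi(\h_w)$ is maximal. We
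claim that $L_\psi(\h_w)=E$.

Let $\tau'=\tau-|w|\in\Tc$. Let $\h$ be the real span of $\h_w$ and the
operators $g_wkH_0k^{-1}g_w^{-1}$, $k\in\Pc_{\tau'}$. Each of these operators
lies in some $\h_{w'}\supset\h_w$ with $|w'|<\tau$: append to $w$ a word for
$k$, and then $(u_0,t)$ with $t$ small. Let $v\in\Dc\cap\ker P$. For all small
$\eps$ we have $\psi+\eps v\in N$ and $\dim L_{\psi+\eps v}(\h_w)\ge\rho$. By
maximality, $L_{\psi+\eps v}(\h_{w'})=L_{\psi+\eps v}(\h_w)$ for all these
$w'$, and this space has dimension $\rho$. Hence $L_\psi+\eps L_v$ has rank
$\rho$ on $\h$. With $\h_0=\h\cap\ker L_\psi$, Lemma~\ref{lem:rank} gives
\[
L_v(\h_0)\subset L_\psi(\h)=L_\psi(\h_w)\qquad
\text{for all }v\in\Dc\cap\ker P.
\]
Suppose that a nonzero $f\in E$ is orthogonal to $L_\psi(\h_w)$. Then
$\ell_{f,Y}(v)=\operatorname{Re}\langle f,L_v(Y)\rangle=0$ for $Y\in\h_0$ and
$v\in\Dc\cap\ker P$. These two subspaces have finite codimension in $\h$ and
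$\Dc$, so $\{\ell_{f,Y}:Y\in\h\}$ is finite-dimensional. Since
$g_w\g_{\tau'}g_w^{-1}\subset\h+\R I$, identity \eqref{eq:equiv} gives
$r_{\tau'}(g_w^{-1}f)<\infty$. This contradicts Proposition~\ref{prop:rank}
and proves the claim.

Let $\chi=g_w^{-1}\psi$. Consider $F(x)=Pg_w(x)\chi$ on a neighborhood of $0$
where $g_w(x)\in\Pc_\tau$. We have $F(0)=y$, and $dF(0)$ is surjective by
\eqref{eq:var}, Lemma~\ref{lem:diff} and the claim. Let $K$ and $\eta$ be given
by Lemma~\ref{lem:brouwer}. Take an orthonormal sequence $(e_\nu)$ orthogonal
to $\chi$, and put $\chi_\nu=\chi+\sqrt{1-\|\chi\|^2}\,e_\nu\in\Sp$. The set
$\{g_w(x)^{-1}f:x\in K,\ f\in E,\ \|f\|\le1\}$ is compact and $e_\nu\to0$
weakly, so $Pg_w(x)\chi_\nu\to F(x)$ uniformly on $K$. Fix $\nu$ for which the
error is at most $\eta/2$, and choose $g'\in\Pc_\tau$ with
$\|g'\psi_0-\chi_\nu\|\le\eta/2$. By Lemma~\ref{lem:brouwer},
$Pg_w(x)g'\psi_0=y$ for some $x\in K$.
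\end{proof}

\section{Systems with a simple eigenvalue}\label{sec:simple}

In this section Assumption~\ref{ass}(b) holds: $\ker(H_0-\lambda)=\C\phi$ for
some $\lambda\in\R$ and $\phi\in\Sp$. We follow the target set
$\{\psi\in\Sp:P\psi=y\}$ backwards along the dynamics. The idea is that its
codimension, measured by homology, drops at each step until the set has an
interior point. If the codimension stopped dropping, we would obtain a nonempty
locally invariant set without interior. We begin by excluding such sets.

\subsection{Locally invariant sets}

Let $O\subset\Sp$ be open. We say that $C\subset O$ is \emph{locally invariant}
under a one-parameter unitary group $(h_t)$ if every arc
$\{h_t\psi:a\le t\le b\}$ that lies in $O$ and meets $C$ is contained in $C$.
The next lemma expresses a density of local orbits, similar to turbulence in
the sense of Hjorth \cite{Hjo}.

\begin{lemma}\label{lem:open}
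Let $\tau\in\Tc$ and let $C$ be closed in $O$. If $C$ is locally invariant
under $(ge^{-itH_0}g^{-1})_t$ for every $g\in\Pc_\tau$, then $C$ is open.
\end{lemma}

\begin{proof}
\emph{Step 1: $C$ is locally invariant under the phases $(e^{is}I)_s$.}
Let $\psi\in C$, and let $\mu\ne0$ be in the spectrum of $H_0$. Choose unit
vectors $a_n\in D(H_0)$ with $(H_0-\mu)a_n\to0$, and $g_n\in\Pc_\tau$ with
$g_na_n\to\psi$. Then $g_ne^{-itH_0}g_n^{-1}\psi\to e^{-it\mu}\psi$, uniformly
for bounded $t$. Suppose that $a\le0\le b$ and that the arc
$\{e^{-it\mu}\psi:a\le t\le b\}$ lies in $O$. For large $n$ the approximating
arcs lie in $O$ and contain $\psi$, so they lie in $C$. The limit arc lies in
$C$ because $C$ is closed in $O$.

\emph{Step 2: for $g\in\Pc_\tau$, $C$ is locally invariant under
$R_t=ge^{-it(H_0-\lambda)}g^{-1}$.}
Write $R_t=e^{it\lambda}h_t$, and let $\Gamma\subset O$ be a compact arc of
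$(R_t)$. There is $\delta>0$ such that $e^{is'\lambda}h_s\Gamma\subset O$ for
$|s|,|s'|\le\delta$. If $\psi\in\Gamma\cap C$ and $|s|\le\delta$, then
$h_s\psi\in C$ by hypothesis, and $R_s\psi\in C$ by Step~1. Finitely many such
steps cover $\Gamma$.

\emph{Step 3: $C$ is open.}
Let $c\in C$, choose $r\in(0,1)$ with $B(c,3r)\subset O$, and let
$\xi\in B(c,r)$. Then $B(\xi,2r)\subset O$. We claim that if $\psi\in C$ and
$d=\|\psi-\xi\|<r$, then there is $\psi'\in C$ with
$\|\psi'-\xi\|\le\frac34d$. Starting from $c$ and iterating, this gives
$\xi\in C$, as required.

Since $d<1$, we have $\operatorname{Re}\langle\xi,\psi\rangle>0$. Rotate the
phase of $\psi$ until $\langle\xi,\psi\rangle$ is positive. The distance to
$\xi$ does not increase during the rotation, so the vector stays in $C$ by
Step~1. We may thus assume that $\langle\xi,\psi\rangle>0$ and $d>0$. Then
$z=(\xi+\psi)/2$ and $v=(\xi-\psi)/2$ satisfy $z\neq0$, $\langle z,v\rangle=0$
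and $\|v\|=d/2$.

Let $0<\eps<r/2$. Choose $g\in\Pc_\tau$ with
$\big\|g\phi-z/\|z\|\big\|<\eps$, and let $R_t$ be as in Step~2. The space of
vectors fixed by all the $R_t$ is $\C g\phi$. In particular
$\|R_tz-z\|\le2\eps$, and
\begin{equation}\label{eq:rot}
\|R_t\psi-\xi\|\le2\eps+\|R_tv+v\|\le2\eps+d<2r\qquad(t\in\R).
\end{equation}
By Step~2, $R_t\psi\in C$ for all $t$. By the mean ergodic theorem,
\[
\lim_{T\to\infty}\frac1T\int_0^T\|R_tv+v\|^2\,dt
=2\|v\|^2+2|\langle g\phi,v\rangle|^2\le(1+\eps^2)\frac{d^2}2 .
\]
Since $1/\sqrt2<3/4$, for $\eps$ small the first inequality in \eqref{eq:rot}
gives a time $t$ with $\|R_t\psi-\xi\|\le\frac34d$.
\end{proof}

\subsection{Thin sets}

For $Z\subset\Sp$ closed and $V\subset\Sp$ open, we write $\Hs_j(V|Z)$ for the
relative singular homology group $\Hs_j(V,V\setminus Z;\mathbb Z)$. For
$k\ge1$ we call $Z$ \emph{$k$-thin} if $\Hs_j(V|Z)=0$ for all open $V$ and all
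$j<k$. This is the homological notion of codimension at least $k$ used in
infinite-dimensional topology \cite{DW,BCK}. It is preserved by unitary maps.
As $\Sp$ is locally path connected, $Z$ is $1$-thin if and only if it has empty
interior. We only use standard properties of singular homology
\cite[Chapter~2]{Hat}.

\begin{lemma}\label{lem:thin}
Let $Z$ be $k$-thin and let $V$ be open.
\begin{itemize}
\item[(i)] If $V$ is the union of open sets $V_\alpha$, then the images of the
groups $\Hs_k(V_\alpha|Z)$ generate $\Hs_k(V|Z)$.
\item[(ii)] If $Z_0\subset Z$ is closed, then $\Hs_k(V|Z)\to\Hs_k(V|Z_0)$ is
surjective.
\end{itemize}
\end{lemma}

\begin{proof}
For two sets, (i) follows from the relative Mayer--Vietoris sequence
\[
\Hs_k(V_1|Z)\oplus\Hs_k(V_2|Z)\to\Hs_k(V_1\cup V_2|Z)
\to\Hs_{k-1}(V_1\cap V_2|Z)=0.
\]
It extends to finite unions by induction, and to all unions because singular
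chains have compact support. For (ii), the exact sequence of the triple
$(V,V\setminus Z_0,V\setminus Z)$ contains
\[
\Hs_k(V|Z)\to\Hs_k(V|Z_0)\to\Hs_{k-1}(V\setminus Z_0\,|\,Z)=0.\qedhere
\]
\end{proof}

\subsection{A homological argument}

Fix a closed set $A\subset\Sp$. For a word $w=((u_1,t_1),\dots,(u_n,t_n))$,
define
\[
Z_w=\big\{\psi\in\Sp:\ e^{-is_1H(u_1)}\cdots e^{-is_nH(u_n)}\psi\in A
\text{ for some }s_j\in[0,t_j],\ j=1,\dots,n\big\}.
\]
This set is closed, because the parameters $s_j$ range over a compact set. For
the empty word it equals $A$. Concatenation of words is denoted by $ww'$.

\begin{lemma}\label{lem:step}
Let $k\ge1$, let $\tau\in\Tc$, and let $w$ be a word. If $Z_{ww'}$ is $k$-thin
for every word $w'$ with $|w'|<\tau$, then $Z_w$ is $(k+1)$-thin.
\end{lemma}

\begin{proof}
The set $Z=Z_w$ is $k$-thin, as $w'$ may be empty. Suppose that
$\Hs_k(O|Z)\ne0$ for some open $O$. For $V\subset O$ open, let $\mathcal I(V)$
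be the image of $\Hs_k(V|Z)$ in $\Hs_k(O|Z)$. It increases with $V$. Define
\[
C=\{\psi\in O:\ \mathcal I(V)\neq0\text{ for every open }V
\text{ with }\psi\in V\subset O\}.
\]
The set $C$ is closed in $O$ and contained in $Z$. It is nonempty by
Lemma~\ref{lem:thin}(i).

Let $g\in\Pc_\tau$ and $h_t=ge^{-itH_0}g^{-1}$. We show that $C$ is locally
invariant under $(h_t)$. Let $w'$ consist of a word for $g$ followed by
$(u_0,\delta)$, with $\delta>0$ and $|w'|<\tau$. For $0\le t\le\delta$ we have
$(ge^{-itH_0})^{-1}Z\subset Z_{ww'}$, and hence
\[
h_t^{-1}Z\subset Z':=gZ_{ww'} .
\]
The set $Z'$ is $k$-thin. Let $0<s\le\delta$, and suppose that $h_t\psi\in O$
for $0\le t\le s$. For every small enough open neighborhood $V$ of $\psi$, the
maps
\[
h_t:(V,V\setminus Z')\to(O,O\setminus Z),\qquad0\le t\le s,
\]
form a homotopy of pairs. They therefore induce the same map in homology. For
each $t$ this map factors as
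\[
\Hs_k(V|Z')\longrightarrow\Hs_k(V|h_t^{-1}Z)
\xrightarrow{\ \cong\ }\Hs_k(h_tV|Z)\longrightarrow\Hs_k(O|Z).
\]
The first arrow is surjective by Lemma~\ref{lem:thin}(ii), so the image of the
composition is $\mathcal I(h_tV)$. Thus $\mathcal I(V)=\mathcal I(h_sV)$ for
all small $V$, and $\psi\in C$ if and only if $h_s\psi\in C$. Local invariance
follows by cutting an arc into pieces of duration at most $\delta$.

By Lemma~\ref{lem:open}, $C$ is open. So $Z$ has nonempty interior, which is
impossible since $Z$ is $1$-thin.
\end{proof}

\begin{proposition}\label{prop:simple}
Let \eqref{AC} and Assumption~\ref{ass}(b) hold, and let $m=\dim_\R\Ran P$. For
all $\tau\in\Tc$, $\psi_0\in\Sp$ and $y\in\Ran P$ with $\|y\|<1$, there is
$g\in\Pc_{(m+2)\tau}$ such that $Pg\psi_0=y$.
\end{proposition}

\begin{proof}
Suppose not, and take $A=\{\psi\in\Sp:P\psi=y\}$. We claim that, for
$k=1,\dots,m+1$,
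\[
Z_w\text{ is $k$-thin whenever }|w|<(m+2-k)\tau.
\]
If $|w|<(m+1)\tau$, then $Z_w$ misses the dense set $\Pc_\tau\psi_0$. This
proves the case $k=1$, and Lemma~\ref{lem:step} gives the induction step.
Taking $k=m+1$ and the empty word, we find that $\Hs_m(V|A)=0$ for every open
set $V$.

Now let $V=\{\psi\in\Sp:\|P\psi\|<1\}$, let $\mathcal B$ be the open unit ball
of $\Ran P$, and let $e\in\Sp\cap\ker P$. The map of pairs
$P:(V,V\setminus A)\to(\mathcal B,\mathcal B\setminus\{y\})$ has the continuous
right inverse $z\mapsto z+\sqrt{1-\|z\|^2}\,e$. Hence $\Hs_m(V|A)$ surjects
onto $\Hs_m(\mathcal B,\mathcal B\setminus\{y\})\cong\mathbb Z$, a
contradiction.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

In Theorems~\ref{thm:main} and~\ref{thm:sim}, exact controllability in
projections implies the corresponding approximate property for the following
reason. Given $p$-frames $(\psi_0^l)$ and $(\psi_1^l)$, let $P$ project onto
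the span of the $\psi_1^l$, and let $(e^l)$ be a $p$-frame in $\ker P$. For
$0<\theta<1$, the targets $\theta\psi_1^l+\sqrt{1-\theta^2}\,e^l$ are
admissible. This gives $g$ with $Pg\psi_0^l=\theta\psi_1^l$, and then
$\|g\psi_0^l-\psi_1^l\|^2=2(1-\theta)$. It remains to prove the converse
implications.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Approximate controllability is \eqref{AC} with $\Tc=\{\infty\}$, and its
small-time version is \eqref{AC} with $\Tc=(0,\infty)$. Apply
Proposition~\ref{prop:domain} or Proposition~\ref{prop:simple} with
$y=P\psi_1$ and an arbitrary $\tau\in\Tc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Assume that $\Pc_\tau$ is strongly dense in the unitary group for every
$\tau\in\Tc$. Then some $H_0=H(u_0)$ is not scalar. Let $P$, $(\psi_0^l)$ and
$(\psi_1^l)$ be as in Definition~\ref{def:contr}. Let $\Lc$ be the complex span
of $\Ran P$ and the $\psi_1^l$, and let $q=\dim_\C\Lc$. Consider the operators
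$Y=VH_0V^{-1}$, where $V$ is unitary and $V^{-1}\Lc\subset D(H_0)$. We claim
that the vectors $(-iPY\psi_1^l)_{l}$ span $(\Ran P)^p$ over $\R$.

Let $(f^l)\in(\Ran P)^p$ be orthogonal to all of them. Define a Hermitian
operator on $\Lc$ by
\[
R=\frac1{2i}\sum_{l=1}^p\big(\langle f^l,\cdot\rangle\psi_1^l
-\langle\psi_1^l,\cdot\rangle f^l\big),
\]
and let $\mu_1,\dots,\mu_q$ be its eigenvalues. If $Y_\Lc$ is the compression
of $Y$ to $\Lc$, then
$\operatorname{tr}(RY_\Lc)=\sum_l\operatorname{Im}\langle f^l,Y\psi_1^l\rangle=0$.
Since $V^{-1}$ can send an orthonormal eigenbasis of $R$ to any $q$-frame in
$D(H_0)$, we get
\[
\sum_{j=1}^q\mu_j\langle e_j,H_0e_j\rangle=0\qquad
\text{for every $q$-frame $(e_j)$ in }D(H_0).
\]
As $H_0$ is not scalar, there are unit vectors $a,b\in D(H_0)$ with
$\langle a,H_0a\rangle\ne\langle b,H_0b\rangle$. Fix $j$, choose the other
vectors of the frame orthogonal to $a$ and $b$, and compare the choices $e_j=a$
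and $e_j=b$. This gives $\mu_j=0$. Hence $R=0$, and
$0=2i(I-P)R=\sum_l\langle f^l,\cdot\rangle(I-P)\psi_1^l$. By linear
independence every $f^l$ vanishes, which proves the claim.

Choose $Y_1,\dots,Y_n$ whose associated vectors span $(\Ran P)^p$, and a
unitary $W$ with $W\psi_0^l=\psi_1^l$. Set
$W(x)=e^{-ix_1Y_1}\cdots e^{-ix_nY_n}W$. Let $\tau\in\Tc$ and $\delta>0$. By
Lemma~\ref{lem:diff}, we can apply Lemma~\ref{lem:brouwer} to
$F(x)=(PW(x)\psi_0^l)_l$ on $(-\delta,\delta)^n$, and obtain $K$ and $\eta$.
There are unitary operators $W_0,\dots,W_n$, independent of $x$, such that
\[
W(x)=W_0\,e^{-i(\delta+x_1)H_0}\,W_1\cdots e^{-i(\delta+x_n)H_0}\,W_n .
\]
Each $W_j$ is the strong limit of a sequence in $\Pc_\tau$, and strong
convergence of unitary operators is uniform on compact sets. Replacing the
$W_j$ by suitable elements of $\Pc_\tau$, we obtain a strongly continuous
family of propagators $g(x)$ such that $(Pg(x)\psi_0^l)_l$ is within $\eta$ of
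$F(x)$ on $K$. Hence, for some $x\in K$, we have $Pg(x)\psi_0^l=P\psi_1^l$ for
all $l$. The duration is less than $(n+1)\tau+2n\delta$, and $n$ does not
depend on $\tau$ or $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LG}]
By Theorem~\ref{thm:sim} it suffices to prove simultaneous approximate
controllability. We select spectral gaps by averaging, as in \cite{BCS}, and
realize the averages by a product formula of Trotter--Chernoff type that uses
only $H(0)$ and $H(1)$.

The strong closure $\overline{\Pc}$ of $\Pc_\infty$ in the unitary group is
stable under products. By simultaneous Diophantine approximation there are
$s_j\to\infty$ such that $e^{-is_jH(0)}\to I$ strongly. Hence
$e^{isH(0)}\in\overline{\Pc}$ for every $s\in\R$.

Fix $n$ as in Definition~\ref{def:LG}, and identify
$\Lc_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$ with $\C^n$. Let $G_n$ be
the set of unitary operators of $\Lc_n$ that are norm limits of restrictions
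$g|_{\Lc_n}:\Lc_n\to\Hc$, with $g\in\overline{\Pc}$. It is a closed
subsemigroup of a compact Lie group, hence a closed subgroup. Its Lie algebra
contains $i\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

Define $X_s=-ie^{isH(0)}H(1)e^{-isH(0)}|_{\Lc_n}$, so that
$X_s\phi_k=-i\sum_{l\ge1}e^{is(\lambda_l-\lambda_k)}b_{lk}\phi_l$. Let
$\sigma\in\Xi_n\setminus\{0\}$. We use dominated convergence in $\ell^2$, and
the fact that $0,\sigma\in\Xi_n$, which cancels the terms with $l>n$. As
$T\to\infty$ we get, in norm,
\[
\frac1T\int_0^TX_s\,ds\to-i\mathcal E_0^{(n)},\qquad
\frac1T\int_0^T(1+\cos\sigma s)X_s\,ds\to
-i\mathcal E_0^{(n)}-\frac i2\mathcal E_\sigma^{(n)} .
\]
Let $M$ be one of these limits and let $\eps>0$. Using Riemann sums, we find a
finite sum $X=\sum_jc_jX_{s_j}$ with $c_j\ge0$ and $\|X-M\|<\eps$. For $t\ge0$
the unitary operator
\[
Q(t)=\prod_je^{is_jH(0)}e^{-ic_jtH(1)}e^{-is_jH(0)}
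\]
belongs to $\overline{\Pc}$. By Lemma~\ref{lem:diff},
$Q(t)|_{\Lc_n}=I+tX+o(t)$ as $t\to0$. Since $e^{tM}$ is unitary on $\Lc_n$, a
telescoping sum gives, for fixed $t\ge0$ and $N\to\infty$,
\[
\big\|Q(t/N)^N|_{\Lc_n}-e^{tM}\big\|
\le N\big\|Q(t/N)|_{\Lc_n}-e^{tM/N}\big\|\le t\eps+o(1).
\]
As $\eps$ is arbitrary, $e^{tM}\in G_n$. The Lie algebra of $G_n$ therefore
contains $i\mathcal E^{(n)}_\sigma$ for all $\sigma\in\Xi_n$, and
$G_n\supset SU(n)$.

For $p<n$, the group $SU(n)$ is transitive on the $p$-frames of $\Lc_n$. Any
two $p$-frames of $\Hc$ can be approximated by $p$-frames of $\Lc_n$, and $n$
can be taken arbitrarily large. This concludes the proof.
\end{proof}

\section{Control of systems without the Lie--Galerkin condition}
\label{sec:examples}

\subsection{Continuous spectrum and small time}

Let $\Hc=L^2(\R^d,\C)$ and $U=\R^{d+1}$. Let $V\in L^2_{\rm loc}(\R^d,\R)$ be
bounded below, and let $H(u)$ be the self-adjoint closure of
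\begin{equation}\label{eq:Rd}
-\Delta+V(x)+\sum_{j=1}^du_jx_j+u_{d+1}e^{-|x|^2/2},
\end{equation}
defined on $C_c^\infty(\R^d)$. For $V=0$ the free Hamiltonian has purely
continuous spectrum. Beauchard and Pozzoli \cite[Theorem~4]{BP} proved
small-time approximate controllability up to a phase: for all
$\psi_0,\psi_1\in\Sp$ and $\eps,\tau>0$, there are $g\in\Pc_\tau$ and
$\alpha\in\R$ with $\|g\psi_0-e^{i\alpha}\psi_1\|<\eps$.

\begin{corollary}
For every real $V\in L^2_{\rm loc}(\R^d)$ that is bounded below, the system
defined by \eqref{eq:Rd} is exactly controllable in projections in small time.
\end{corollary}

\begin{proof}
We first remove the phase. Let $\psi_0,\psi_1\in\Sp$ and $\eps,\tau>0$. The
spectrum of $H(0)$ contains a point $\mu>2\pi/\tau$. Choose $a\in\Sp$ with
$\|e^{-itH(0)}a-e^{-it\mu}a\|<\eps$ for $0\le t\le2\pi/\mu$. By \cite{BP} there
are $g,g'\in\Pc_\tau$ and $\alpha,\beta\in\R$ with
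$\|g\psi_0-e^{i\alpha}a\|<\eps$ and $\|g'a-e^{i\beta}\psi_1\|<\eps$. Choose
$t\in[0,2\pi/\mu]$ with $e^{i(\alpha+\beta-t\mu)}=1$. Then
$g'e^{-itH(0)}g\in\Pc_{3\tau}$ sends $\psi_0$ to within $3\eps$ of $\psi_1$. So
the system is approximately controllable in small time.

Next let $H_0=-\Delta+V-ce^{-|x|^2/2}$. The domain of $H(0)$ embeds
continuously in $H^1(\R^d)$, so the Gaussian is a relatively compact
perturbation, and the essential spectrum of $H_0$ does not depend on $c$. The
bottom of the spectrum tends to $-\infty$ as $c\to\infty$. For large $c$ it is
therefore an eigenvalue. It is simple, by uniqueness of the ground state for
potentials in $L^2_{\rm loc}$ that are bounded below
\cite[Section~XIII.12]{RS}. Thus Assumption~\ref{ass}(b) holds and
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Rank-one coupling}

Let $H(0)$ have compact resolvent, let $e\in\Sp$, and set
$H(1)=H(0)+\langle e,\cdot\rangle e$ and $U=\{0,1\}$. Lonigro
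\cite[Theorem~1]{Lon} proved that $\Pc_\infty$ is strongly dense in the unitary
group if and only if no eigenvector of $H(0)$ is orthogonal to $e$.
Theorem~\ref{thm:sim} then gives the following criterion.

\begin{corollary}
This system is simultaneously exactly controllable in projections if and only
if no eigenvector of $H(0)$ is orthogonal to $e$.
\end{corollary}

For instance, let $\lambda_k=k$ and $\langle e,\phi_k\rangle\neq0$ for all $k$.
The spectrum is pure point and the coupling is bounded, as in \cite{BCC}. But
$\Xi_n=\{0\}$ for every $n$, so the Lie--Galerkin condition fails. That
condition is therefore not necessary even within the framework of \cite{BCC}.

\section{Conclusions and perspectives}

For systems with a simple eigenvalue or an invariant domain, every criterion
for approximate controllability by piecewise constant controls is also a
criterion for exact controllability in projections. For simultaneous control
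this is true of every family of self-adjoint Hamiltonians.

We do not know whether Assumption~\ref{ass} can be removed from
Theorem~\ref{thm:main}. In Section~\ref{sec:simple} the simple eigenvalue is
used only in Lemma~\ref{lem:open}, so it would suffice to derive that lemma
from approximate controllability alone. The proofs also give no bound on the
number of switchings. Such a bound would require a quantitative form of
approximate controllability.

\end{document}
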